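\documentclass[11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rank}{\mathrm{Rank}}
\newcommand{\hgt}{\mathrm{ht}}
\allowdisplaybreaks

\begin{document}

\title{Distributed Source Coding for Vector-Linear Functions: Corank One and Four Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In distributed source coding for function compression, each of $m$ encoders observes a subset of $s$ sources over a finite field $\F_q$ of characteristic $p$, and a decoder must compute a vector-linear function, given by a matrix $T$, with zero error. The capacity is known for all models with three sources. We determine the whole rate region, for every number of encoders and every connectivity state, when $T$ has rank $s-1$ or belongs to one of two families of rank $s-2$. Here $s$ is arbitrary and linear codes are optimal. Among the models with four sources, this leaves open only the capacities for the $4\times2$ matrices with pairwise independent rows, which are classified by a cross-ratio $\lambda$. We determine their rate region whenever $\lambda\notin\F_{p^2}$. In that case $\F_p$-linear codes are optimal, whereas $\F_q$-linear codes can be strictly suboptimal. The condition on $\lambda$ is sharp. For $\lambda\in\F_{p^2}$ we do not find the exact capacity, but we prove that our formula remains a lower bound and that its worst relative error is $\Theta(1/\log(1+\hgt(\lambda)))$. Here $\hgt(\lambda)$ is the least height of an integer polynomial of degree at most two that is nonzero modulo $p$ and vanishes at $\lambda$.
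\end{abstract}

\section{Introduction}

Consider a group of ground transmitters, each visible to some of the satellites overhead, and a station that listens to all the satellites. If the station needs only a function of the transmitted data, the satellites can save downlink bandwidth by combining what they hear. Guang, Sun and Zhang \cite{GSZ} formalized this as \emph{distributed source coding for function compression}. They asked for the least load on the busiest downlink, called the \emph{function-compression capacity}, when the function is vector-linear. They answered the question for three sources and at most three encoders, and left larger models open. This paper treats larger models with no restriction on the encoders.

\subsection{Related Works}

The model descends from the satellite source coding problem of Yeung and Zhang \cite{YZ}, and it is a special case of network function computation \cite{AFKZ,HTYG,GYYL}. Cut-set bounds give the capacity when the target matrix has rank $1$ or $s$ \cite[Theorem~1]{GSZ}. For intermediate ranks, even the strong-partition bound of \cite{GYYL} can be loose, as shown in \cite{GSZ}. A revised version of that paper, by Guang, Li, Sun and Zhang \cite{GLSZ}, determines the capacity for three sources and any number of encoders. It is the closest predecessor of our main theorem.

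Several other cases have been studied. Appuswamy and Franceschetti \cite{AF} settled rate-one linear solvability on general networks for targets of rank $s-1$ whose kernel vector has no zero entry. Li and Xu \cite{LX} solved the diamond network, and H.~Sun \cite{Sun1} found the rate region for two encoders. Xu and Ge \cite{XG} gave a rank criterion for realizing a prescribed row space by a linear code. They deduced a variational formula, over all block lengths, for the linear capacity, and obtained capacities for MDS targets on many cyclic networks.

The role of the cross-ratio in a computation problem was identified by H.~Sun \cite{Sun1}. In his problem three encoders observe the dependent symbols $x$, $y$ and $x+y$, and the decoder wants $x+\lambda y$. The cut-set bound is attained exactly when $\lambda\notin\F_p$, by codes that are linear over $\F_p$ but not over $\F_q$. Our four-source problem has independent sources, a two-dimensional target and arbitrary access sets. Its answer is in general not a cut-set bound, and its threshold is $\F_{p^2}$.

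We draw on several known ideas. Coding over a subfield appears in interference alignment \cite{KJ} and in the repair of storage codes \cite{GW}. Integer intervals take the place of subspaces in \cite{CT} and in the generic computation schemes of \cite{Sun2}. Our building blocks are small quadruples of subspaces, as classified by Gelfand and Ponomarev \cite{GP}, and we combine them in the manner of the canonical decomposition of Kac \cite{Kac}. We verify directly all the properties that we need. Finally, the form of Theorem~\ref{thm:gap} was suggested by Tao's inverse-logarithmic law for sum-difference exponents \cite{Tao}.

\subsection{Contributions and Organization of the Paper}

\begin{itemize}
\item Section~\ref{sec:model} recalls the model and defines its rate region.
\item Section~\ref{sec:prep} introduces four types of target matrices. They include all matrices of rank $s-1$ and all $4\times2$ matrices of rank two. We attach an explicit polyhedron $\cR^*$ to every model of these types and prove a general coding lemma.
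\item Section~\ref{sec:eight} studies one model with four sources and eight encoders. Its capacity can be as small as $1/3$, but it exceeds $1/3$ when the cross-ratio lies in $\F_{p^2}$. Codes that are $\F_q$-linear always need rate at least $11/31$.
\item Section~\ref{sec:main} proves the main result, Theorem~\ref{thm:main}. For all four types the rate region is contained in $\cR^*$, and it equals $\cR^*$ unless the matrix is of the fourth type with cross-ratio in $\F_{p^2}$. The nontrivial three-source models of \cite{GSZ,GLSZ} all belong to the first type.
\item Section~\ref{sec:gap} treats the excluded $4\times2$ matrices. We determine, up to absolute constant factors, the worst relative error of the capacity formula.
\item Section~\ref{sec:concl} summarizes the results and states what remains open.
\end{itemize}

\section{Distributed Source Coding for Function Compression}\label{sec:model}

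A model $(s,m,\Omega,T)$ has a set of sources $S=\{1,\dots,s\}$ and a set of encoders $V=\{1,\dots,m\}$. The \emph{connectivity state} $\Omega=(\Theta_1,\dots,\Theta_m)$ lists the nonempty sets of sources seen by the encoders, and $\bigcup_j\Theta_j=S$. The matrix $T$ over $\F_q$ has $s$ rows, full column rank and no zero row. Throughout, $p$ is the characteristic of $\F_q$.

In a \emph{$k$-shot code}, source $\sigma$ produces $x_\sigma\in\F_q^k$ and encoder $j$ sends $\varphi_j(x_{\Theta_j})$. The code is \emph{admissible} if the $m$ messages always determine $x\cdot T$, where $x=(x_1,\dots,x_s)$. Put
\[
N_k=\{x\in(\F_q^k)^s:\ x\cdot T=0\},\qquad N=N_1 .
\]
Then a code is admissible if and only if any two inputs with the same messages differ by an element of $N_k$. We call a code linear over a subfield of $\F_q$ if all its encoding functions are.

The rate of encoder $j$ is $R_j=\lceil\log_q|\mathrm{Im}\,\varphi_j|\rceil/k$, and the \emph{coding rate} is $\max_jR_j$. The \emph{rate region} $\cR=\cR(s,m,\Omega,T)$ is the closure of the set of vectors that dominate the rate vector of some admissible code. It is convex because codes can be concatenated. The function-compression capacity of \cite{GSZ} is
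\[
\cC(s,m,\Omega,T)=\min\{R:\ (R,\dots,R)\in\cR\}.
\]

For $\Gamma\subseteq V$, let $I_\Gamma$ be the set of sources seen by no encoder outside $\Gamma$. We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. In converse proofs, $X=(X_1,\dots,X_s)$ is uniform on $(\F_q^k)^s$, $Y_j=\varphi_j(X_{\Theta_j})$ and $Y=(Y_1,\dots,Y_m)$. Entropies are normalized so that $H(X_\sigma)=1$.

\section{Preparatory Results}\label{sec:prep}

\subsection{Classification of Target Functions}

Suppose that $\dim N=s-\Rank(T)$ is $1$ or $2$. Each coordinate $x_\sigma$ restricts to a linear form on $N$. Let $S_0$ be the set of sources whose form is zero; we call them \emph{colorless}. Partition the other sources into classes $S_1,\dots,S_c$ by proportionality of their forms, and say that the sources in $S_i$ have \emph{color} $i$. Scaling a source by a nonzero constant does not change $\cR$. We may therefore assume that all sources of color $i$ have the same form $\ell_i$. We consider four types, in each of which $S_0$ is arbitrary.
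\begin{itemize}
\item \textbf{Type I:} $\Rank(T)=s-1$, so that $c=1$.
\item \textbf{Type II:} $\Rank(T)=s-2$ and $c=2$.
\item \textbf{Type III:} $\Rank(T)=s-2$, $c=3$, and at least two of $S_1,S_2,S_3$ are singletons.
\item \textbf{Type IV:} $\Rank(T)=s-2$, $c=4$, and $S_1,\dots,S_4$ are singletons.
\end{itemize}
Every $4\times2$ target matrix has Type II, III or IV. For example, $(x_1+x_2,\,x_3+x_4)$ has Type II, while $(x_1+x_2+x_3,\,x_4)$ and $(x_1+x_2+x_4,\,x_3+x_4)$ have Type III. Since the dual of an MDS code is MDS, a $4\times2$ matrix has Type IV exactly when its rows are pairwise independent.

For Type IV, further scaling gives coordinates $(x,y)$ on $N$ in which
\begin{equation}\label{eq:normal}
(\ell_1,\ell_2,\ell_3,\ell_4)=(x,\ y,\ x+y,\ x+\lambda y),\qquad\lambda\in\F_q\setminus\{0,1\}.
\end{equation}
We call $\lambda$ the \emph{cross-ratio}. Let $\hgt(\lambda)$ be the least value of $\max_i|g_i|$ over all integers $g_0,g_1,g_2$, not all divisible by $p$, such that $g_0+g_1\lambda+g_2\lambda^2=0$. Such integers exist exactly when $\lambda\in\F_{p^2}$, that is, $\lambda^{p^2}=\lambda$. In that case $1\le\hgt(\lambda)<p$.

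Relabeling the colors replaces $\lambda$ by one of its six classical transforms $\lambda'$. Each is obtained by inversions and at most one reflection $\lambda\mapsto1-\lambda$. Inversion preserves $\hgt$, and reflection changes it by a factor of at most $3$. Hence the condition $\lambda\in\F_{p^2}$ does not depend on the labeling, and under this condition
\begin{equation}\label{eq:relabel}
\hgt(\lambda')\ge\hgt(\lambda)/3 .
\end{equation}

\subsection{The Polyhedron $\cR^*$}

Let $\Pi$ be the set of real vectors $(h,a)=(h,a_1,\dots,a_c)$ satisfying
\begin{equation}\label{eq:Pi}
h\ge0,\qquad a_i\ge0,\qquad h-a_i\le1,\qquad a_i+a_l\le h\quad(i\ne l),
\end{equation}
and also $a_1=0$ if $c=1$. These conditions imply $h\le2$. Informally, $h$ is the uncertainty about the sources that a code leaves at the decoder, and $a_i$ is the part that remains when a source of color $i$ is revealed. For a color $l$ and a nonempty set $A$ of other colors, define the linear forms
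\[
t=\sum_{i=1}^ca_i-h,\qquad \tau=2t-h,\qquad e_{l,A}=\sum_{i\in A}a_i-(|A|-1)(h-a_l).
\]

Fix $\Gamma\subseteq V$ and put $J=V\setminus\Gamma$. We build a graph $G_\Gamma$ from the sources outside $S_0\cup I_\Gamma$. Identify two of these sources whenever they have the same color and are seen by a common encoder in $J$. The classes of the resulting equivalence relation are the \emph{nodes}. An encoder \emph{meets} a node if it sees a source in that node, so an encoder in $J$ meets at most one node of each color. Two nodes are adjacent if an encoder in $J$ meets both. A node is \emph{pinned} if an encoder in $J$ meets it together with two other nodes.

Let $u$ be a non-isolated node of color $l$, and let $A$ be the set of colors of its neighbors. Put $e(u)=0$ if $u$ is pinned and $e(u)=e_{l,A}^+$ otherwise. For a component $\Delta$ of $G_\Gamma$, put
\[
d(\Delta)=\begin{cases}
h-a_l,&\text{if $\Delta$ is a single node of color $l$},\\
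h+\max\{e_0(\Delta),e_1(\Delta)\},&\text{otherwise}.
\end{cases}
\]
Here
\[
e_0(\Delta)=\max_{\text{edges }u'u''\text{ of }\Delta}\ \sum_{u\in\Delta\setminus\{u',u''\}}e(u),
\]
and
\[
e_1(\Delta)=\begin{cases}
t,&\text{if $\Delta$ is a $4$-cycle with four colors},\\
\tau,&\text{if $\Delta$ is a complete graph on four nodes, none of them pinned},\\
0,&\text{otherwise}.
\end{cases}
\]

\begin{definition}
The region $\cR^*=\cR^*(s,m,\Omega,T)$ consists of all $R\in\mathbb{R}_{\ge0}^m$ for which some $(h,a)\in\Pi$ satisfies
\begin{equation}\label{eq:region}
\sum_{j\in\Gamma}R_j\ \ge\ |I_\Gamma|-h+\sum_{\textup{components }\Delta\textup{ of }G_\Gamma}d(\Delta)\qquad\text{for all }\Gamma\subseteq V,
\end{equation}
including $\Gamma=\emptyset$. We put $\cC^*(s,m,\Omega,T)=\min\{R:(R,\dots,R)\in\cR^*\}$.
\end{definition}

Each $d(\Delta)$ is a maximum of finitely many linear forms in $(h,a)$. Thus $\cR^*$ is a polyhedron and $\cC^*$ is the value of a linear program. Both depend only on $\Omega$ and $S_0,\dots,S_c$, and not on $q$ or $\lambda$.

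\subsection{A Coding Lemma}

Let $B$ be a set of tuples indexed by $S$. We write $B_\Theta$ for its projection to the coordinates in $\Theta\subseteq S$, and $B^{(n)}$ for the $n$-fold sumset $B+\dots+B$. For $J\subseteq V$, the \emph{join} $B[J]$ is the set of tuples $x$, indexed by $\bigcup_{j\in J}\Theta_j$, such that $x_{\Theta_j}\in B_{\Theta_j}$ for every $j\in J$. The join $B[\emptyset]$ is a single point.

The next lemma builds a code that need not resolve the differences in $B$. For subspaces, it is an asymptotic dual form of the achievability criterion of \cite{XG}. For general sets, it combines random linear binning with Ruzsa's covering argument \cite{Ruzsa}.

\begin{lemma}\label{lem:code}
Let $\kappa$ and $k$ be positive integers. Let $B\subseteq N_\kappa$ satisfy $0\in B=-B$, $B^{(5)}[V]\subseteq N_\kappa$ and $\sum_{\sigma\in S}|B^{(10)}_\sigma|\le q^k$. Suppose that real numbers $n_j\ge m+2$ satisfy
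\begin{equation}\label{eq:code}
\sum_{j\in\Gamma}\Big(n_j-\log_q\frac{|B^{(5)}_{\Theta_j}|}{|B_{\Theta_j}|}\Big)\ge k|I_\Gamma|+\log_q\frac{|B^{(5)}[V\setminus\Gamma]|}{|B|}+m+2
\end{equation}
for all nonempty $\Gamma\subseteq V$. Then there is an admissible $k$-shot code with $|\mathrm{Im}\,\varphi_j|\le q^{n_j+2}$ for all $j$. If $B$ is a vector space over a subfield of $\F_q$, the code can be chosen linear over that subfield.
\end{lemma}

\begin{proof}
A uniformly random linear map $\F_q^\kappa\to\F_q^k$ annihilates a given nonzero vector with probability $q^{-k}$. So some such map annihilates no nonzero element of any $B^{(10)}_\sigma$, and is therefore injective on every $B^{(5)}_\sigma$. Applied to each source, it maps $N_\kappa$ into $N_k$. It also maps the projections and joins of $B$ and $B^{(5)}$ bijectively onto those of their images. We may thus assume $\kappa=k$.

Put $n_j'=\lceil n_j+\log_q|B_{\Theta_j}|\rceil$. Choose independent uniformly random linear maps $L_j:(\F_q^k)^{\Theta_j}\to\F_q^{n_j'}$, and put $C_j=L_j(B_{\Theta_j})$. The expected fraction of points of $B_{\Theta_j}$ that share their image with another point of $B_{\Theta_j}$ is at most $q^{-n_j}$. By Markov's inequality, the probability that $|C_j|<|B_{\Theta_j}|/2$ for some $j$ is at most $m2^{-m-1}\le1/4$.

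Call $x\notin N_k$ \emph{bad} if $L_jx_{\Theta_j}\in L_j(B^{(5)}_{\Theta_j})$ for every $j$. For $x\notin N_k$, the set $\Gamma(x)=\{j:x_{\Theta_j}\notin B^{(5)}_{\Theta_j}\}$ is nonempty, and $x$ is bad with probability at most $\prod_{j\in\Gamma(x)}|B^{(5)}_{\Theta_j}|q^{-n_j'}$. At most $q^{k|I_\Gamma|}|B^{(5)}[V\setminus\Gamma]|$ vectors $x$ have $\Gamma(x)=\Gamma$. By \eqref{eq:code}, the expected number of bad vectors is at most $2^mq^{-m-2}|B|\le|B|/4$. We can therefore fix the maps so that fewer than $|B|$ vectors are bad and $|C_j|\ge|B_{\Theta_j}|/2$ for all $j$.

Choose a maximal family of disjoint translates $y+C_j$ in $\F_q^{n_j'}$. It has at most $2q^{n_j+1}$ members. By maximality, the corresponding sets $y+C_j+C_j$ cover the space. Encoder $j$ names one of these sets that contains $L_jx_{\Theta_j}$. If $B$ is a vector space, this amounts to sending the coset of $C_j$, which is a linear operation.

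Suppose that $x$ and $x'$ give the same messages. Then $L_j(x-x')_{\Theta_j}\in L_j(B^{(4)}_{\Theta_j})$ for all $j$. If $x-x'\notin N_k$, all $|B|$ vectors in $x-x'+B$ would be bad. Hence the code is admissible.
\end{proof}

\section{A Model with Eight Encoders}\label{sec:eight}

In this section $T$ is a $4\times2$ matrix of Type IV. By \eqref{eq:normal}, the decoder has to compute
\[
F_1=X_1+X_2-X_3\qquad\text{and}\qquad F_2=X_4-X_1-\lambda X_2 .
\]
We use the connectivity state
\[
\Omega_8=\big(\{1\},\{2\},\{3\},\{1,4\},\{2,4\},\{3,4\},\{1,2,3\},\{1,2,3\}\big).
\]
Given $X_1,X_2,X_3$, the messages $Y_4,Y_5,Y_6$ must determine $X_4$. Thus
\begin{equation}\label{eq:cut8}
H(Y_4,Y_5,Y_6\mid X_1,X_2,X_3)=1,
\end{equation}
and every admissible code has coding rate at least $1/3$.

\subsection{An Intuitive Example}\label{sec:example}

Let $q=p^3$ and $\lambda\notin\F_p$, and let $\gamma:\F_q\to\F_p$ be a nonzero $\F_p$-linear map. With $k=1$, let the first six encoders send
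\[
\gamma(X_1),\quad\gamma(X_2),\quad\gamma(X_3),\quad\gamma\Big(\frac{X_4-X_1}{\lambda}\Big),\quad\gamma(X_4-\lambda X_2),\quad\gamma\Big(\frac{X_4-X_3}{\lambda-1}\Big).
\]
The first three messages give $\gamma(F_1)$. Encoders $7$ and $8$ supply the two remaining coordinates of $F_1$ over $\F_p$. The decoder also obtains
\[
Y_4-Y_2=\gamma\Big(\frac{F_2}{\lambda}\Big),\qquad Y_5-Y_1=\gamma(F_2),\qquad Y_6-Y_2=\gamma\Big(\frac{F_1+F_2}{\lambda-1}\Big).
\]
Since $\lambda$ has degree three, the elements $\lambda^{-1},1,(\lambda-1)^{-1}$ form a basis of $\F_q$ over $\F_p$, and $F_2$ is determined. Three uses of this scheme give coding rate $1/3$.

If $\lambda\in\F_{p^2}$, these three elements are dependent and the scheme fails. We show next that no other code, linear or not, can then approach rate $1/3$.

\subsection{Lower Bounds for the Model $(4,8,\Omega_8,T)$}

\begin{theorem}\label{thm:eight}
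Let $T$ be a $4\times2$ matrix of Type IV with cross-ratio $\lambda$.
\begin{enumerate}
\item Every admissible $\F_q$-linear code for $(4,8,\Omega_8,T)$ has coding rate at least $11/31$.
\item If $\lambda\in\F_{p^2}$ and $\Lambda=\lceil\log_2(3\,\hgt(\lambda)+1)\rceil$, then
\[
\cC(4,8,\Omega_8,T)\ge\frac13+\frac1{456\Lambda}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take an admissible code with coding rate $1/3+\epsilon$. Put $\delta=6\epsilon$ and $F=(F_1,F_2)$. Any two sources, $F_1$ and $F_2$ are four independent uniform vectors, and $Y$ determines $F$. So for distinct $i,i'\in\{1,2,3\}$,
\begin{equation}\label{eq:near}
H(Y\mid Y_i,Y_{i'},F)=H(Y)-H(Y_i)-H(Y_{i'})-2\le6(1/3+\epsilon)-2=\delta .
\end{equation}

\emph{Step 1: the first three encoders are nearly additive.} For $i\in\{1,2,3\}$ and $\alpha\in\F_q$, an \emph{$i$-sample of $\alpha$} is a random variable $\varphi_i(\alpha X_4+W)$. The \emph{shift} $W$ is uniform on $\F_q^k$. Every sample has its own shift, independent of $X$ and of all other shifts. We use finitely many samples, and write $\bar H$ for entropy conditioned on all their shifts.

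Take a $1$-sample of $\alpha$, a $2$-sample of $\alpha'$ and a $3$-sample of $\alpha+\alpha'$. We claim that each has $\bar H$-entropy at most $\delta$ given the other two. Their arguments $X_1',X_2',X_3'$ are independent and uniform, and $X_1'+X_2'-X_3'$ is a function of the shifts. So it suffices to have $H(Y_l\mid Y_i,Y_{i'},F_1)\le\delta$ for $\{i,i',l\}=\{1,2,3\}$. This follows from \eqref{eq:near}, because $F_2$ is independent of $(X_1,X_2,X_3)$.

Call such a conditional entropy the \emph{cost} of obtaining one sample from others. By the chain rule, the cost of a sequence of steps is at most the sum of their costs. Samples of $0$ cost nothing. Hence a $1$-sample or a $2$-sample of $\alpha$ can be converted to a $3$-sample of $\alpha$, and conversely, at cost at most $\delta$.

Now take $2$-samples of $\alpha$ and $\alpha'$, possibly the same sample. To add, convert the first to a $1$-sample in two steps, apply the claim, and convert the result to a $2$-sample. To subtract, convert the first to a $3$-sample, apply the claim, and convert the resulting $1$-sample to a $2$-sample in two steps. In either case a new $2$-sample of $\alpha\pm\alpha'$ costs at most $4\delta$.

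\emph{Step 2: three samples carry almost all of $X_4$.} Put $(\alpha_1,\alpha_2,\alpha_3)=(\lambda^{-1},1,(\lambda-1)^{-1})$, and let $Z_i$ be a $2$-sample of $\alpha_i$. We have $X_2=\alpha_1X_4+W$ with $W=-\alpha_1(X_1+F_2)$, and $X_1,X_4,W,F_1$ are independent and uniform. Therefore
\[
\bar H(Y_4\mid X_1,Z_1)=H(Y_4\mid X_1,W,Y_2)=H(Y_4\mid X_1,F,Y_2)\le\delta
\]
by \eqref{eq:near}. In the same way, $X_2=\alpha_3X_4-\alpha_3(X_3+F_1+F_2)$ gives $\bar H(Y_6\mid X_3,Z_3)\le\delta$. The identity $X_1=X_4-(\lambda X_2+F_2)$ gives the same bound for $Y_5$, conditioned on $X_2$ and a $1$-sample of $\alpha_2$. After two conversions, $\bar H(Y_5\mid X_2,Z_2)\le3\delta$. With \eqref{eq:cut8} we get
\begin{equation}\label{eq:three}
1\le\bar H(Z_1,Z_2,Z_3)+5\delta .
\end{equation}

\emph{Step 3: the samples are nearly dependent.} If $\varphi_2$ is $\F_q$-linear, each $Z_i$ is a function of $\varphi_2(X_4)$ and the shifts. Then \eqref{eq:three} gives $1\le1/3+31\epsilon$, which proves part 1).

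For part 2), take $g_0,g_1,g_2$ attaining $\hgt(\lambda)$. Dividing their relation by $\lambda(\lambda-1)$ gives
\[
r_1\alpha_1+r_2\alpha_2+r_3\alpha_3=0,\qquad(r_1,r_2,r_3)=(-g_0,\ g_2,\ g_0+g_1+g_2).
\]
Each $|r_i|$ has at most $\Lambda$ binary digits, and some $r_l$ is not divisible by $p$. Let $i,i'$ be the other two indices, and let $Z^*$ be a new $2$-sample of $r_l\alpha_l=-r_i\alpha_i-r_{i'}\alpha_{i'}$. Starting from $0$, the binary doubling method reaches this element in at most $3\Lambda$ additions or subtractions using $\alpha_i$ and $\alpha_{i'}$. It needs at most $2\Lambda$ using $\alpha_l$. By Step 1,
\[
\bar H(Z^*\mid Z_i,Z_{i'})\le12\Lambda\delta,\qquad\bar H(Z^*\mid Z_l)\le8\Lambda\delta .
\]
Since $r_l\alpha_l\ne0$, we have $\bar H(Z^*)=H(Y_2)=\bar H(Z_l)$, and so $\bar H(Z_l\mid Z^*)=\bar H(Z^*\mid Z_l)$. Thus $\bar H(Z_l\mid Z_i,Z_{i'})\le20\Lambda\delta$. Now \eqref{eq:three} gives
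\[
1\le2/3+2\epsilon+(20\Lambda+5)\delta\le2/3+152\Lambda\epsilon,
\]
which proves part 2).
\end{proof}

\section{Capacity Characterization for Types I--IV}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $T$ be of Type I, II, III or IV, and let $m$ and $\Omega$ be arbitrary. Then $\cR(s,m,\Omega,T)\subseteq\cR^*(s,m,\Omega,T)$. Moreover,
\[
\cR(s,m,\Omega,T)=\cR^*(s,m,\Omega,T)\qquad\text{and}\qquad\cC(s,m,\Omega,T)=\cC^*(s,m,\Omega,T)
\]
in each of the following cases.
\begin{enumerate}
\item $T$ has Type I, II or III. Then $\F_q$-linear codes achieve the region.
\item $T$ has Type IV and $\lambda\notin\F_{p^2}$. Then $\F_p$-linear codes achieve the region.
\end{enumerate}
\end{theorem}

The converse extracts a point $(h,a)\in\Pi$ from an arbitrary code. For achievability, we write a given point of $\Pi$ as a combination of finitely many configurations of subspaces, and apply Lemma~\ref{lem:code} to a product of copies of them.

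\subsection{The Converse}

Fix an admissible code. Let $D$ consist of the colorless sources and all differences of sources of equal color. These linear forms vanish on $N$, so $Y$ determines $D$. Let $U_i$ be one of the sources of color $i$. Given $D$, the vectors $U_1,\dots,U_c$ are independent and uniform, and they determine $X$. For $i\ne l$, the triple $(U_i,U_l,Y)$ also determines $X$, because $\ell_i$ and $\ell_l$ are coordinates on $N$.

Let $Y^i$ collect the messages of all encoders with $\Theta_j\subseteq S_0\cup S_i$. Let $Y^{il}$ collect those with $\Theta_j\subseteq S_0\cup S_i\cup S_l$. Define
\[
h=H(X\mid Y),\qquad b_i=H(U_i\mid Y^i,D)=1-H(Y^i\mid D),\qquad a_i=(h-b_i)^+ .
\]
Then $H(U_i\mid Y)\le\min\{h,b_i\}=h-a_i\le1$. For $i\ne l$ this gives $h\le(h-a_i)+(h-a_l)$. If $c=1$, then $Y^1=Y$ and $b_1=h$. Hence $(h,a)\in\Pi$.

We have $H(Y^{il}\mid D)=2-H(U_i,U_l\mid Y^{il},D)\le2-h$. Since $Y^i$ and $Y^l$ are parts of $Y^{il}$ and are independent given $D$,
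\begin{equation}\label{eq:edge}
H(Y^{il}\mid Y^i,Y^l,D)\le b_i+b_l-h .
\end{equation}

Now fix $\Gamma$ and $J=V\setminus\Gamma$. Let $Z$ consist of the colorless sources outside $I_\Gamma$ and the differences within each node of $G_\Gamma$. It is a function of $D$. Choose one source $X_u$ in each node $u$. Given $Z$, these sources and those in $I_\Gamma$ are independent and uniform. Each message from $J$ then depends on $X_\Delta=(X_u)_{u\in\Delta}$ for at most one component $\Delta$. Let $Y_\Delta$ collect the messages of the encoders in $J$ that meet $\Delta$. We obtain
\[
\sum_{j\in\Gamma}R_j\ge H(Y\mid Y_J)=H(X\mid Y_J)-h\ge|I_\Gamma|-h+\sum_\Delta g(\Delta),
\]
where $g(\Delta)=H(X_\Delta\mid Y_\Delta,Z)$. It remains to show that $g(\Delta)\ge d(\Delta)$.

If $\Delta$ is a single node of color $l$, then $g(\Delta)\ge b_l\ge h-a_l$. Suppose from now on that $\Delta$ has an edge. We claim that every node $u$ of $\Delta$ satisfies
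\begin{equation}\label{eq:local}
H(X_u\mid X_{\Delta\setminus\{u\}},Y_\Delta,Z)\ge e(u).
\end{equation}
We may assume $e(u)>0$, so that $u$ is not pinned. Let $l$ be its color and $A$ the set of colors of its neighbors. By independence, the left side of \eqref{eq:local} is unchanged if we condition only on $Z$, the neighbors of $u$, and the messages of the encoders in $J$ that meet $u$. Each of these messages belongs to $Y^{il}$ for some $i\in A$. So the left side is at least
\begin{align*}
H\big(U_l\mid(U_i,Y^{il})_{i\in A},D\big)&\ge1-H(Y^l\mid D)-\sum_{i\in A}H(Y^{il}\mid Y^i,Y^l,D)\\
&\ge\sum_{i\in A}(h-b_i)-(|A|-1)b_l ,
\end{align*}
by \eqref{eq:edge}. According to the size of $A$, the form $e_{l,A}$ is
\[
a_i,\qquad a_i+a_{i'}+a_l-h,\qquad\text{or}\qquad a_i+a_{i'}+a_{i''}+2a_l-2h .
\]
By the last condition in \eqref{eq:Pi}, it can be positive only if every $a_n$ occurring in it is positive. For these indices $b_n=h-a_n$, and \eqref{eq:local} follows.

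For any edge $u'u''$ we have $H(X_{u'},X_{u''}\mid Y_\Delta,Z)\ge H(X_{u'},X_{u''}\mid Y)=h$. The chain rule and \eqref{eq:local} now give $g(\Delta)\ge h+e_0(\Delta)$.

Finally, let $\Delta$ be one of the two special graphs in the definition of $e_1$. Name its nodes by their colors, and let $E$ be its edge set. No node is pinned, so \eqref{eq:edge} gives
\[
g(\Delta)\ge4-H\big((Y^{il})_{il\in E}\mid D\big)\ge\sum_{i=1}^4b_i-\sum_{il\in E}(b_i+b_l-h).
\]
If all $a_i$ are positive, the right side is $h+t$ for the cycle and $h+\tau$ for the complete graph. Suppose instead that some $a_n=0$. For the cycle, $t\le e(u)\le e_0(\Delta)$, where $u$ is the node opposite to $n$. For the complete graph, $\sum_ia_i\le3h/2$ and so $\tau\le0$. In all cases $g(\Delta)\ge d(\Delta)$. Since $\cR^*$ is closed, $\cR\subseteq\cR^*$.

\subsection{Elementary Configurations}

A \emph{configuration} is a finite-dimensional vector space $K$ with linear maps $\pi_1,\dots,\pi_c$ defined on it, whose kernels $K_1,\dots,K_c$ intersect pairwise in $0$. If $c=1$ we require $K_1=0$. Its \emph{dimension vector} is $(\dim K,\dim K_1,\dots,\dim K_c)$. For a linear form $f$ in $(h,a)$, we write $f(K)$ for its value at this vector. We identify $z\in K$ with the tuple indexed by $S$ whose entries are $\pi_i(z)$ on $S_i$ and $0$ on $S_0$. In this way the joins $K[J]$ are defined, and they are vector spaces.

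Our first configurations are $\F_q$-subspaces of $N_1$ or $N_2$, with $\pi_i=\ell_i$. For $c=1$ we use only $\mathsf E_0=N$. For $c\ge2$ we use coordinates $(x,y)$ on $N$, and put
\[
\mathsf N=N,\qquad\mathsf E_i=\{z\in N:\ell_i(z)=0\}\quad(1\le i\le c),\qquad\mathsf E_0=\{x=(z,0),\ y=(0,z):\ z\in\F_q\}.
\]
For $c=4$ we also use $\mathsf Q=\{x=(z_1,z_2),\ y=(z_2,z_3):\ z\in\F_q^3\}$.

The remaining configurations are used only for $c=4$. They are defined over a field $\F$, which will be $\F_p$ or $\mathbb Q$. Their elements are pairs $(x,y)$ of polynomials, or of vectors of polynomials, in an indeterminate $\xi$. Their four maps are $x$, $y$, $x+y$ and $x+\xi y$. With parameters $z_n\in\F$, they are
\begin{align*}
\mathsf A_4:&\quad x=z_1,\quad y=z_2;\\
\mathsf B_2:&\quad x=z_1+z_2\xi,\quad y=z_3;\\
\mathsf C_4:&\quad x=z_1+z_2\xi,\quad y=z_3+z_4\xi;\\
\mathsf P:&\quad x=(z_1+z_2\xi,\ z_4\xi),\quad y=(z_3,\ z_5+z_6\xi),\quad\text{where }z_6=z_1+z_2+z_3-z_4-z_5 .
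\end{align*}
Permuting the colors gives $\mathsf A_i$, $\mathsf B_i$ and $\mathsf C_i$ for every $i$. We call all the configurations above \emph{elementary}.

For $c=4$, put $t_n=t-a_n$ and $w_n=t-h+a_n$, so that $\tau=t_n+w_n$ for every $n$. If $|A|=2$, then $e_{l,A}=t_n$, where $n$ is the color outside $A\cup\{l\}$. If $|A|=3$, then $e_{l,A}=w_l$. Table~\ref{tab} lists the values of these forms. The kernel dimensions in it are computed in the next proof.

\begin{table}[ht]
\centering
\caption{Elementary configurations for $c=4$. An entry $u\,/\,v$ means $u$ for $n=i$ and $v$ for $n\ne i$.}
\label{tab}
\begin{tabular}{c|cc|cccc}
 & $h$ & $a_n$ & $t$ & $t_n$ & $w_n$ & $\tau$\\\hline
$\mathsf E_0$ & $1$ & $0$ & $-1$ & $-1$ & $-2$ & $-3$\\
$\mathsf E_i$ & $1$ & $1\,/\,0$ & $0$ & $-1\,/\,0$ & $0\,/\,{-1}$ & $-1$\\
$\mathsf Q$ & $3$ & $1$ & $1$ & $0$ & $-1$ & $-1$\\
$\mathsf A_i$ & $2$ & $0\,/\,1$ & $1$ & $1\,/\,0$ & $-1\,/\,0$ & $0$\\
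$\mathsf P$ & $5$ & $2$ & $3$ & $1$ & $0$ & $1$\\
$\mathsf B_i$ & $3$ & $2\,/\,1$ & $2$ & $0\,/\,1$ & $1\,/\,0$ & $1$\\
$\mathsf C_i$ & $4$ & $1\,/\,2$ & $3$ & $2\,/\,1$ & $0\,/\,1$ & $2$\\
$\mathsf N$ & $2$ & $1$ & $2$ & $1$ & $1$ & $2$
\end{tabular}
\end{table}

\begin{lemma}\label{lem:gp}
In an elementary configuration $K$, the sum of any set of kernels is direct or equals $K$. Moreover, for all $l$ and $A$,
\begin{equation}\label{eq:gp}
\dim\bigcap_{i\in A}\pi_l(K_i)\le e_{l,A}(K)^+ .
\end{equation}
\end{lemma}

\begin{proof}
For $|A|=1$, \eqref{eq:gp} is immediate. For $A=\{i,i'\}$, its left side equals
\[
\dim K_i+\dim K_{i'}+\dim K_l-\dim(K_i+K_{i'}+K_l),
\]
so it follows from the first assertion. It remains to check the first assertion and, for $c=4$, that $M_l=\bigcap_{i\ne l}\pi_l(K_i)$ has dimension at most $w_l(K)^+$.

In $\mathsf E_0$ all kernels are zero. In $\mathsf E_i$ we have $K_i=K$ and the other kernels are zero. In $\mathsf N$ the kernels are distinct lines in a plane. In $\mathsf Q$ they are spanned by $(0,0,1)$, $(1,0,0)$, $(1,-1,1)$ and $(\lambda^2,-\lambda,1)$, any three of which are independent. Both assertions follow in these cases.

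In $\mathsf A_4$, the kernels $K_1,K_2,K_3$ are distinct lines in a plane and $K_4=0$. Thus $M_l=0$ for $l\le3$. Also $M_4=0$, because $\pi_4$ is injective.

In $\mathsf B_2$, the kernels $K_1,K_3,K_4$ are spanned by the independent pairs $(0,1)$, $(-1,1)$ and $(-\xi,1)$. The plane $K_2$ is complementary to each of them. Independence gives $M_l=0$ for $l\ne2$, and clearly $\dim M_2\le1$.

In $\mathsf C_4$, the kernels $K_1,K_2,K_3$ are pairwise complementary planes, and $K_4$ is spanned by $(-\xi,1)$. Hence $\dim M_l\le1$ for $l\le3$. An element of $M_4$ has degree at most one and is divisible by both $\xi$ and $\xi-1$, so $M_4=0$.

On the five-dimensional space $\mathsf P$, consider the forms
\[
f_{14}=z_1,\quad f_{13}=z_2,\quad f_{23}=z_5,\quad f_{24}=z_6,\quad f_{12}=z_1+z_2-z_4,\quad f_{34}=z_1+z_2+z_3,
\]
indexed by unordered pairs. They determine $z$ and satisfy $f_{12}+f_{34}=f_{13}+f_{14}+f_{23}+f_{24}$. So any five of them are independent. We have
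\begin{align*}
x+y&=\big(z_1+z_3+z_2\xi,\ \ z_5+(z_4+z_6)\xi\big),\\
x+\xi y&=\big(z_1+(z_2+z_3)\xi,\ \ (z_4+z_5)\xi+z_6\xi^2\big).
\end{align*}
Comparing coefficients shows that $K_l$ is the common kernel of the three forms $f_{il}$, $i\ne l$. Therefore $\dim K_l=2$ and $K_i+K_l=\ker f_{il}$. It follows that any three kernels span $\mathsf P$. It also follows that $\bigcap_{i\ne l}(K_i+K_l)=K_l$, that is, $M_l=0$.
\end{proof}

\begin{lemma}\label{lem:dec}
Every $(h,a)\in\Pi$ is a combination, with weights $\alpha_K\ge0$, of the dimension vectors of elementary configurations such that
\begin{equation}\label{eq:sign}
\sum_K\alpha_Kf(K)^+=f(h,a)^+\qquad\text{for }f=t\text{ and for all }f=e_{l,A}.
\end{equation}
For $c=4$, the weights also satisfy
\begin{equation}\label{eq:tau}
\sum_K\alpha_K\tau(K)^+\le\max\{0,\tau,w_1,w_2,w_3,w_4\}.
\end{equation}
\end{lemma}

\begin{proof}
Equation \eqref{eq:sign} holds if $f$ does not take both signs on the configurations of positive weight. This is automatic for the forms $a_i$.

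If $t\le0$, take $(-t)\mathsf E_0+\sum_ia_i\mathsf E_i$. The form $t$ and the forms $e_{l,A}$ with $|A|\ge2$ are nonpositive on these configurations, and so is $\tau$. This covers all points with $c\le2$. If $c=3$ and $t>0$, take $t\,\mathsf N+\sum_i(a_i-t)\mathsf E_i$. The weights are nonnegative by \eqref{eq:Pi}. The only form to check is $t$, which is nonnegative on these configurations.

Now let $c=4$ and $t>0$. By symmetry assume $a_1\ge a_2\ge a_3\ge a_4$, so that $t_1\le\dots\le t_4$ and $w_1\ge\dots\ge w_4$. Since $\tau=t_1+w_1$, one of the following cases occurs.

\textbf{Case 1:} $w_1\le0$ and $\tau\le0$. Take
\[
\Big(t-\sum_it_i^+\Big)\mathsf Q+\sum_it_i^+\mathsf A_i+\sum_it_i^-\mathsf E_i .
\]
By Table~\ref{tab}, this has the prescribed values of $t,t_1,\dots,t_4$, and these determine $(h,a)$. For a set $I$ of colors of size $1,2,3$ or $4$, the quantity $\sum_{i\in I}t_i-t$ equals, respectively,
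\[
-a_i\ \ (i\in I),\qquad\sum_{n\notin I}a_n-h,\qquad w_n\ \ (n\notin I),\qquad\tau .
\]
All are nonpositive, so the weight of $\mathsf Q$ is nonnegative.

\textbf{Case 2:} $t_1\le0\le w_1$. Take
\[
(-t_1)\mathsf E_1+w_1\mathsf B_1+\sum_{i=2}^4(h-a_1-a_i)\mathsf A_i .
\]
The five weights are nonnegative. As linear forms, they are the basis dual to the five dimension vectors, so the combination equals $(h,a)$.

\textbf{Case 3:} $t_1\ge0$ and $\tau\ge0$. Take
\begin{align*}
&\sum_iw_i^-\mathsf A_i+w_4^+\mathsf N+(w_3^+-w_4^+)\mathsf C_4\\
&\qquad+(w_2^+-w_3^+)\mathsf B_2+(w_1^+-w_3^+)\mathsf B_1+(\tau-w_1^+-w_2^+)\mathsf P .
\end{align*}
This has the prescribed values of $\tau,w_1,\dots,w_4$. They determine $t_i=\tau-w_i$ and $t=\sum_it_i-\tau$, and hence $(h,a)$. The last weight is nonnegative because $\tau\ge0$, $\tau-w_1=t_1\ge0$ and $\tau-w_1-w_2=h-a_1-a_2\ge0$.

In each case Table~\ref{tab} shows that none of $t,t_n,w_n$ takes both signs on the configurations of positive weight. The left side of \eqref{eq:tau} equals $0$, $w_1$ and $\tau$ in the three cases, respectively.
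\end{proof}

\begin{lemma}\label{lem:join}
The weights of Lemma~\ref{lem:dec} satisfy, for every $\Gamma\subseteq V$,
\[
\sum_K\alpha_K\dim K[V\setminus\Gamma]\le\sum_{\textup{components }\Delta\textup{ of }G_\Gamma}d(\Delta).
\]
\end{lemma}

\begin{proof}
In this proof, encoders are those in $V\setminus\Gamma$. An element of $K[V\setminus\Gamma]$ vanishes on colorless sources and is constant on each node. So this join is a product of spaces $K[\Delta]$, one for each component. Here $K[\Delta]$ consists of the tuples $(x_u)_{u\in\Delta}$ that agree with an element of $K$ on the nodes met by any one encoder. We show that $\sum_K\alpha_K\dim K[\Delta]\le d(\Delta)$. For a single node of color $l$ this is clear, since $K[\Delta]=\pi_l(K)$.

For a larger component, call an ordering of its nodes \emph{good} if the first two nodes are adjacent and every later node $u$ has the following property. If $u$ is pinned, some encoder meets $u$ and two earlier nodes. If $u$ is not pinned, every color among its neighbors occurs among its earlier neighbors.

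In a good ordering, the first two entries of $(x_u)$ range over a space of dimension at most $\dim K$. Suppose that all entries before $u$ vanish. Then $x_u=0$ if $u$ is pinned. Otherwise $x_u\in\bigcap_{i\in A}\pi_l(K_i)$, with $l$ and $A$ as in the definition of $e(u)$. By \eqref{eq:gp} and \eqref{eq:sign}, a good ordering therefore gives the bound $h+e_0(\Delta)$. Good orderings exist in the following cases.
\begin{itemize}
\item If $\Delta$ has two colors, no node is pinned. Any ordering with connected initial segments is good.
\item If $\Delta$ has three colors, the definitions of Types III and IV show that two of the colors have one node each, say $u'$ and $v$. The other nodes are pairwise nonadjacent. If $u'$ and $v$ are adjacent, start with them. Otherwise no node is pinned, and $u'$ and $v$ have a common neighbor $u''$. Then start with $u',u'',v$.
\item If $\Delta$ has four colors, it has four nodes. If some encoder meets three nodes, start with these. If the two nodes outside some edge are nonadjacent, start with that edge.
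\end{itemize}
In the remaining case, $\Delta$ has four nodes of distinct colors, none is pinned, and the complement of each edge is an edge. Being connected, $\Delta$ is then a $4$-cycle or a complete graph.

For the cycle, an element of $K[\Delta]$ determines a unique element of $K$ on each edge. The four successive differences of these elements lie in the four kernels and sum to zero. Together with the element on one edge, they determine the tuple. By Lemma~\ref{lem:gp},
\[
\dim K[\Delta]\le\dim K+\sum_i\dim K_i-\dim\sum_iK_i=\dim K+t(K)^+ .
\]
By \eqref{eq:sign}, the weighted sum is at most $h+t^+\le d(\Delta)$.

For the complete graph, every row of Table~\ref{tab} has an index $n$ with $t_n(K)^++w_n(K)^+=\tau(K)^+$. Order the nodes with color $n$ last. Apply \eqref{eq:gp} to the third and fourth nodes, using their earlier neighbors. This gives $\dim K[\Delta]\le\dim K+\tau(K)^+$. Since $e_0(\Delta)\ge w_i^+$ for every $i$, the required bound follows from \eqref{eq:tau}.
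\end{proof}

\subsection{The Achievability}

We now place the elementary configurations inside the spaces $N_\kappa$. The definition allows a loss, which is needed only in Section~\ref{sec:gap}.

\begin{definition}
A \emph{realization of $K$ with loss $\eta\ge0$} is a set $B\subseteq N_\kappa$ with $0\in B=-B$, together with a scale $\mu>0$. Writing $\|\cdot\|=\mu^{-1}\log_q|\cdot|$, we require the following.
\begin{enumerate}
\item $\|B\|=\dim K$, and $\|B^{(10)}_\sigma\|\le\dim\pi_i(K)+\eta$ for each source $\sigma$ of color $i$.
\item $\|B^{(5)}_\Theta\|\le\|B_\Theta\|+\eta$ for all $\Theta\subseteq S$.
\item $\|B^{(5)}[J]\|\le\dim K[J]+\eta$ for all $J\subseteq V$.
\item If $K[V]=K$, then $B^{(5)}[V]\subseteq N_\kappa$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:ach}
If every elementary configuration has a realization with loss $\eta$, then $R+(10\eta,\dots,10\eta)\in\cR$ for all $R\in\cR^*$. If the realizations are vector spaces over a common subfield of $\F_q$, codes linear over that subfield suffice.
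\end{lemma}

\begin{proof}
Choose $(h,a)$ satisfying \eqref{eq:region}, and take the weights of Lemma~\ref{lem:dec}. Note that $\sum_K\alpha_K\le h\le2$. Lemma~\ref{lem:join} and the case $\Gamma=\emptyset$ of \eqref{eq:region} give
\[
\sum_K\alpha_K\dim K[V]\le h=\sum_K\alpha_K\dim K .
\]
Since $K\subseteq K[V]$, we have $K[V]=K$ whenever $\alpha_K>0$.

Fix $0<\theta<1/(1+2\eta)$. For each $K$, take $\lfloor\theta k\alpha_K/\mu_K\rfloor$ copies of its realization, where $\mu_K$ is its scale. Let $B\subseteq N_\kappa$ be the product of all these copies, concatenated source by source. If there are no copies, take $B=\{0\}$. Sumsets, projections and joins all commute with this product. Hence $B^{(5)}[V]\subseteq N_\kappa$, and as $k\to\infty$,
\begin{align*}
\log_q|B|&=\theta kh+O(1),&\log_q|B^{(10)}_\sigma|&\le\theta k(1+2\eta),\\
\log_q\big(|B^{(5)}_\Theta|/|B_\Theta|\big)&\le2\eta k,&\log_q|B^{(5)}[V\setminus\Gamma]|&\le k\Big(\sum_\Delta d(\Delta)+2\eta\Big).
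\end{align*}
Here we used $h-a_i\le1$ and Lemma~\ref{lem:join}.

Put $n_j=k(R_j+4\eta+3(1-\theta))$. By \eqref{eq:region} and $h\le2$, the left side of \eqref{eq:code} exceeds the right side by at least $(1-\theta)k-O(1)$. So Lemma~\ref{lem:code} applies for all large $k$. Let $k\to\infty$ and then $\theta\to1/(1+2\eta)$. The limiting rates are at most $R_j+10\eta$.
\end{proof}

The configurations $\mathsf E_0,\mathsf E_i,\mathsf Q$ and $\mathsf N$ are their own realizations, with $\mu=1$ and loss $0$. This proves part 1) of Theorem~\ref{thm:main}.

For part 2), take $\F=\F_p$ and substitute $\xi=\lambda$. All polynomials involved have degree at most two. Since $\lambda\notin\F_{p^2}$, the substitution is injective on them. By \eqref{eq:normal}, it carries $\mathsf A_4,\mathsf B_2,\mathsf C_4$ and $\mathsf P$ to $\F_p$-subspaces of $N_1$ or $N_2$, preserving all projections and joins. These are realizations with $\mu=\log_qp$ and loss $0$. For the other indices, relabel the colors, rescale the sources, and use the corresponding cross-ratio $\lambda'\notin\F_{p^2}$. Lemma~\ref{lem:ach} completes the proof of Theorem~\ref{thm:main}. \hfill$\square$

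\medskip
We close the section by writing out the result for Type I, where every node is isolated. Let $\nu_\Gamma$ be the number of connected components of the hypergraph with vertex set $S_1\setminus I_\Gamma$ and edges $\Theta_j\cap S_1$, $j\notin\Gamma$. Here $S_1$ is the support of a vector spanning $N$.

\begin{cor}\label{cor:corank}
Let $\Rank(T)=s-1$, with $s$, $m$, $\Omega$ and $q$ arbitrary. A nonnegative vector $R$ lies in $\cR(s,m,\Omega,T)$ if and only if some $h\in[0,1]$ satisfies
\[
\sum_{j\in\Gamma}R_j\ge|I_\Gamma|+h(\nu_\Gamma-1)\qquad\text{for all }\Gamma\subseteq V .
\]
Consequently,
\[
\cC(s,m,\Omega,T)=\min_h\ \max_{\emptyset\ne\Gamma\subseteq V}\frac{|I_\Gamma|+h(\nu_\Gamma-1)}{|\Gamma|},
\]
where $h$ ranges over $[0,1]$ if $\nu_\emptyset=1$, and $h=0$ otherwise.
\end{cor}

For example, take the target $(x_1+x_2,x_3)$ and $\Omega=(\{1,2\},\{1,3\},\{2,3\})$. The sets $\Gamma=\{1\}$ and $\Gamma=V$ give the terms $h$ and $1-h/3$. They balance at the value $3/4$ found in \cite{GSZ}.

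\section{The Case of Cross-Ratios in $\F_{p^2}$}\label{sec:gap}

Theorem~\ref{thm:main} and the known cases of rank $1$ and $4$ give the capacity of every four-source model, except for Type IV with $\lambda\in\F_{p^2}$. We now measure how far $\cC^*$ can be from the capacity in that case.

\begin{theorem}\label{thm:gap}
There are absolute constants $C_1,C_2>0$ with the following property. For every finite field $\F_q$ and every $4\times2$ matrix $T$ of Type IV with cross-ratio $\lambda\in\F_{p^2}$,
\[
1+\frac{C_1}{\log(1+\hgt(\lambda))}\ \le\ \sup_{m,\Omega}\frac{\cC(4,m,\Omega,T)}{\cC^*(4,m,\Omega,T)}\ \le\ 1+\frac{C_2}{\log(1+\hgt(\lambda))}.
\]
Moreover, $\big(1+C_2/\log(1+\hgt(\lambda))\big)\cR^*\subseteq\cR\subseteq\cR^*$ for all $m$ and $\Omega$.
\end{theorem}

\begin{proof}
\emph{The lower bound.} The code of Section~\ref{sec:example} and the converse in Theorem~\ref{thm:main} give $\cC^*(4,8,\Omega_8,T)\le1/3$ over $\F_8$. As $\cC^*$ does not depend on $q$ or $\lambda$, this holds in general. By Theorem~\ref{thm:eight}, the ratio for $\Omega_8$ is at least $1+1/(152\Lambda)$, and $\Lambda\le4\log_2(1+\hgt(\lambda))$.

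\emph{An additive upper bound.} Suppose first that $\hgt(\lambda)>150$, and put $M=\lfloor(\hgt(\lambda)-1)/150\rfloor$. Take $\F=\mathbb Q$, and let $K$ be one of the polynomial configurations. Let its free parameters range over the integers in $[-M,M]$, and substitute for $\xi$ the cross-ratio $\lambda'$ belonging to its labeling. This gives a symmetric subset $B$ of $N_1$ or $N_2$ containing $0$. We check that $B$ is a realization with scale $\mu=\log_q(2M+1)$.

The polynomials that give the entries of $B^{(n)}$ have integer coefficients of absolute value at most $5nM$. By \eqref{eq:relabel}, $50M<\hgt(\lambda')<p$. So the substitution is injective on integer polynomials of degree at most two with coefficients in $[-25M,25M]$. In particular $|B|=(2M+1)^{\dim K}$. Furthermore, each element of $B^{(5)}[J]$ lifts uniquely to a tuple of such polynomials, and this tuple lies in $K[J]$. If $K[V]=K$, the lift of an element of $B^{(5)}[V]$ is an integral tuple $(x,y,x+y,x+\xi y)$, so the element lies in $N_\kappa$.

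A $d$-dimensional rational subspace projects injectively to some $d$ coordinates. It therefore contains at most $(2L+1)^d$ integer points with entries in $[-L,L]$. Since $\dim\pi_i(K)\le3$ and $\dim K[J]\le12$, we get
\[
|B^{(10)}_\sigma|\le50^3(2M+1)^{\dim\pi_i(K)},\qquad|B^{(5)}[J]|\le25^{12}(2M+1)^{\dim K[J]},
\]
where $i$ is the color of $\sigma$. Finally, $B^{(5)}$ is covered by $5^{\dim K}\le5^5$ translates of $B$. Thus $B$ is a realization with loss $\eta=24\log5/\log(2M+1)$, and Lemma~\ref{lem:ach} applies.

If $\hgt(\lambda)\le150$, we let every encoder forward all that it sees, at rate at most $4$. In both cases there is an absolute constant $C_3$ such that
\begin{equation}\label{eq:additive}
R\in\cR^*\ \Longrightarrow\ R+(\beta,\dots,\beta)\in\cR,\qquad\beta=\frac{C_3}{\log(1+\hgt(\lambda))}.
\end{equation}

\emph{The relative upper bound.} Suppose first that the sets $\Theta_j$ are distinct. There are finitely many such connectivity states, and their polyhedra $\cR^*$ do not depend on $q$ or $\lambda$. So all nonzero coordinates of their vertices are at least some absolute constant $\rho>0$.

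Let $R$ be a vertex of $\cR^*$, and delete the encoders with $R_j=0$. The remaining encoders still see every source. Indeed, the right side of \eqref{eq:region} is at least $1$ whenever $I_\Gamma\ne\emptyset$. For $|I_\Gamma|\ge3$ this follows from $h\le2$. Otherwise $G_\Gamma$ has at least two nodes, and then $\sum_\Delta d(\Delta)\ge h$ by \eqref{eq:Pi}.

The remaining rates satisfy \eqref{eq:region} for the smaller model, whose constraints are among the original ones. Applying \eqref{eq:additive} to that model gives $(1+\beta/\rho)R\in\cR$. Every point of $\cR^*$ dominates a convex combination of vertices. Hence $(1+\beta/\rho)\cR^*\subseteq\cR$.

For a general $\Omega$, merge the encoders that have the same set $\Theta_j$ and add their rates. Taking $\Gamma$ in \eqref{eq:region} to be a union of merged groups shows that the new vector lies in the polyhedron of the merged model. For long blocks, the message of a merged encoder can be divided among its members in any prescribed proportions. This proves the theorem with $C_2=C_3/\rho$.
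\end{proof}

At most $2(2L+1)^3$ elements have $\hgt(\lambda)\le L$. So over a prime field $\F_p$, all but $O(p^{3/4})$ cross-ratios satisfy $p^{1/4}<\hgt(\lambda)<p$. For these, the worst relative error of $\cC^*$ is $\Theta(1/\log p)$. For large $p$ their capacity on $\Omega_8$ is then below $11/31$. By Theorem~\ref{thm:eight}, nonlinear codes can thus beat all linear codes with four sources even over a prime field.

\section{Conclusion}\label{sec:concl}

We determined the rate region, for arbitrary encoders and connectivity states, for all targets of rank $s-1$, for Types II and III of rank $s-2$, and for Type IV with cross-ratio outside $\F_{p^2}$. Linear codes achieve the capacity of every model with three sources, and four sources already suffice to make them suboptimal. For $4\times2$ matrices of Type IV with cross-ratio in $\F_{p^2}$, we showed that the formula fails for some connectivity state and found the order of its worst relative error.

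The exact capacity in this last case remains open, even for $\Omega_8$ over $\F_3$. It also remains to treat general connectivity states for the targets of rank $s-2$ outside our four types. These first occur with five sources.

\end{document}
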